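# Learning, small exogenous disturbances, and the information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A myopic Bayesian decision maker sets a tax rate without knowing which of two crossing production functions for a public good is true. Berentsen, Bruegger and Loertscher (2008) proved that she either learns the truth or approaches an uninformative tax rate, the information trap. We determine when the trap occurs if policy is subject to an arbitrary sequence of small exogenous disturbances $\theta_t$, such as experiments or changes in median income. We assume normal noise, $C^3$ production functions with negative second derivatives, and an economy that does not start in the trap. The trap has positive probability if and only if $\sum_t|\theta_{t+1}-\theta_t|^{\kappa(\theta_t)}<\infty$, where the exponent $\kappa\in[0,1)$ solves an explicit moment equation and $0^0=1$. When $\kappa$ is bounded away from zero, the same series yields two-sided exponential bounds on the probability of the trap and on the speed of learning. Because $\kappa<1$, experiments of arbitrarily small total size can make learning certain.

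**Keywords:** Bayesian learning, public goods, experimentation, incomplete learning.

**JEL-Classification:** C62, D83, H41.

> *Gutta cavat lapidem.* (The drop hollows the stone.)
>
> Ovid, *Epistulae ex Ponto* IV.10

## 1 Introduction

There are two views on whether a society can remain ignorant forever about the effects of its own policies. According to the first, it can: beliefs may steer policy to a point where the competing theories predict the same outcome, so that evidence dries up. According to the second, policy never stands entirely still, and its small movements must eventually reveal the truth.

Berentsen, Bruegger and Loertscher (2008), henceforth BBL, formalize the first view. Their main result, Proposition 2, says that the tax rate of a myopic decision maker converges either to the full-information rate or to the rate at which the two candidate production functions cross. That this information trap is actually reached, and that it withstands experimentation, they support by simulations.

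This paper locates the boundary between the two views. We keep BBL's normal noise, assume slightly more regularity of the production functions, and let policy depend on an arbitrary exogenous sequence $\theta_t$ of small disturbances. Unless the economy starts in the trap, the trap has positive probability exactly when

$$\sum_{t\ge1}|\theta_{t+1}-\theta_t|^{\kappa(\theta_t)}<\infty .$$

The exponent $\kappa$ is computed from the primitives and is always below one. If it is bounded away from zero, we also determine the logarithm of the probability of the trap up to constant factors, uniformly over all sequences of disturbances.

An experiment of size $\Delta$ at the trap yields information of order $\Delta^2$. One might therefore expect the trap to survive coin-flip experiments whenever $\sum_t\Delta_t^2<\infty$. The correct condition is $\sum_t\Delta_t^{\kappa(0)}<\infty$, and even $\sum_t\Delta_t<\infty$ does not suffice.

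Three lines of research bear on these results. First, incomplete Bayesian learning is studied by McLennan (1984), Easley and Kiefer (1988) and, for Gaussian regression, Kaji, Kandori and Yamamoto (2026). Smith and Sørensen (2000) and Loertscher and McLennan (2012) give conditions under which an uninformative belief attracts the learning process with positive probability. It is a familiar principle that an expected logarithm governs local stability; see also Hitczenko and Medvedev (2015). These stability results concern a law of motion that does not change over time. We ask how much change a trap can bear.

Second, it is known that sufficiently persistent variation restores learning. Harrison, Keskin and Zeevi (2012) show this for prices kept away from the uninformative price. Keskin and Zeevi (2018) show that a drifting parameter may prevent incomplete learning, and Wang (2021) shows that recurrent payoff shocks generically remove confounded social learning. Our condition is both necessary and sufficient, and it covers disturbances that die out.

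Third, the exponent $\kappa$ is the one introduced by Kesten (1973) for random linear recursions; see also Goldie (1991). The closest mathematical predecessor is Berkolaiko and Rodkina (2006). For a positive linear recursion they prove that a summability condition of our type is sufficient for convergence, and they conjecture that it is necessary. Section 3.4 gives the details.

Section 2 describes the economy. Section 3 states the criterion and the quantitative bounds, Section 4 applies them to experiments, and Section 5 offers concluding remarks. The Appendix contains the proofs.

## 2 The model

A household with income $y$ obtains utility $(1-\tau)y+H(\tau)$ from the tax rate $\tau$. The production function $H$ is either $H_A$ or $H_B$. Both are three times continuously differentiable on $(0,1)$ with strictly negative second derivatives. (BBL assume two derivatives and strict concavity.) The median household has income $y^m$, and its bliss points under the two functions satisfy $0<\tau_A^m<\tau_B^m<1$. The difference $s\equiv H_A-H_B$ has exactly one zero $\tilde\tau$ in $(0,1)$, and $\tilde\tau\in(\tau_A^m,\tau_B^m)$. Since $H_A'(\tilde\tau)<y^m<H_B'(\tilde\tau)$, we have $s'(\tilde\tau)<0$.

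The true function is $H_A$, and all probabilities are computed under it. In period $t$ the decision maker observes $\tau_t$ and

$$h_t=H_A(\tau_t)+\sigma Z_t ,$$

where $\sigma>0$ and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Her belief that $H_A$ is true starts at $\alpha_1\in(0,1)$ and follows Bayes' rule.

Policy is given by $\tau_t=T(\alpha_t,\theta_t)$, where $\{\theta_t\}$ is a deterministic sequence in a compact interval $\Theta$. Random disturbances that are independent of the true function and of the shocks are covered by conditioning on them.

**Assumption 1** *The function $T:[0,1]\times\Theta\to(0,1)$ is twice continuously differentiable, $T_\alpha<0$, $T_\theta\neq0$, and $T(1,\theta)<\tilde\tau<T(0,\theta)$ for all $\theta\in\Theta$.*

All of these assumptions are maintained throughout. Let $\tau^m(\alpha;y)$ be the myopic optimum, which solves $\alpha H_A'(\tau)+(1-\alpha)H_B'(\tau)=y$. By the implicit function theorem, each of the following rules satisfies Assumption 1 when $\Theta$ is a sufficiently short interval around zero:

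- **(E)** *Experiments:* $T(\alpha,\theta)=\tau^m(\alpha;y^m)+\theta$.
- **(D)** *Drifting median income:* $T(\alpha,\theta)=\tau^m(\alpha;y^m+\theta)$.

With $\theta_t\equiv0$, either rule gives the economy of BBL.

The uninformative belief $\tilde\alpha(\theta)\in(0,1)$ is defined by $T(\tilde\alpha(\theta),\theta)=\tilde\tau$. Put

$$c(\theta)\equiv\frac{\tilde\alpha(\theta)(1-\tilde\alpha(\theta))\,s'(\tilde\tau)\,T_\alpha(\tilde\alpha(\theta),\theta)}{\sigma}>0,$$

$$\kappa(\theta)\equiv\max\{k\in[0,1]:E|1+c(\theta)Z|^k\le1\}. \tag{1}$$

For rules (E) and (D) we write $\tilde\alpha=\tilde\alpha(0)$ and $\kappa_0=\kappa(0)$. In both cases

$$c(0)=\frac{\tilde\alpha(1-\tilde\alpha)\,s'(\tilde\tau)^2}{\sigma\,|\tilde\alpha H_A''(\tilde\tau)+(1-\tilde\alpha)H_B''(\tilde\tau)|}.$$

**Lemma 1** *We have $\kappa(\theta)<1$ and $E|1+c(\theta)Z|^{\kappa(\theta)}=1$. There is a universal constant $c^*\in(0,\infty)$ such that*

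$$\kappa(\theta)>0\iff E\ln|1+c(\theta)Z|<0\iff c(\theta)<c^*.$$

*The function $\kappa$ is continuously differentiable where it is positive. If $\kappa(\theta')=0$, then $\kappa(\theta)\le C|\theta-\theta'|$ on $\Theta$ for some constant $C$.*

Numerically, $c^*\approx1.556$. Thus $\kappa$ is positive exactly when outcomes are noisy enough.

## 3 Dynamics and long-run equilibria

We begin by recording that the dichotomy of BBL survives disturbances. Define the events

$$\mathcal L\equiv\{\alpha_t\to1\}\quad\text{(learning)},\qquad \mathcal T\equiv\{\tau_t\to\tilde\tau\}\quad\text{(the trap)}.$$

**Proposition 1** *Almost surely exactly one of $\mathcal L$ and $\mathcal T$ occurs. If $\Pr(\mathcal T)>0$, then $\theta_t$ has a limit $\theta_\infty$, and $\alpha_t\to\tilde\alpha(\theta_\infty)$ almost surely on $\mathcal T$.*

This follows from standard martingale arguments. The question is which convergent sequences permit the trap.

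### 3.1 An informal discussion

Let $x_t$ be the log-odds of $\alpha_t$ minus the log-odds of $\tilde\alpha(\theta_t)$. Near the trap, Bayes' rule reads approximately

$$x_{t+1}\approx(1+cZ_t)x_t-b_t ,$$

where $b_t$ is proportional to $\theta_{t+1}-\theta_t$. A change in $\theta$ moves the trap away from the current belief, which makes the next observation slightly informative. If that observation widens the gap, the following one is more informative still.

When $\kappa>0$, this feedback usually dies out. But $|x_t|^\kappa$ is approximately a martingale between disturbances, so a gap of size $|b|$ grows to order one with probability of order $|b|^\kappa$. Every change in $\theta$ thus offers a small chance of escape, and one expects escape to be certain when these chances have an infinite sum. A proof must show, in particular, that disturbances of opposite signs cannot neutralize each other.

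### 3.2 The information trap

With the convention $0^0=1$, define

$$V_t\equiv\sum_{j<t}|\theta_{j+1}-\theta_j|^{\kappa(\theta_j)},\qquad t=1,2,\dots,\infty .$$

If $\theta_t$ is constant and $\alpha_1=\tilde\alpha(\theta_1)$, nothing ever moves. We call this the *trivial case*. The following is our main result.

**Proposition 2** *Outside the trivial case, for every prior $\alpha_1\in(0,1)$ and every sequence $\{\theta_t\}$ in $\Theta$,*

$$\Pr(\mathcal T)>0\iff V_\infty<\infty .$$

*Equivalently, the truth is learned almost surely if and only if $V_\infty=\infty$. Moreover, $V_\infty=\infty$ whenever $\theta_t$ converges to a point at which $\kappa=0$.*

The disturbances need not be monotone or have a regular rate of decay. The proposition covers every noise level, including sequences along which $c(\theta_t)$ approaches the critical value $c^*$.

**Corollary 1** *In the undisturbed economy of BBL, let $\alpha_1\ne\tilde\alpha$. The support of $\tau_\infty=\lim\tau_t$ is $\{\tilde\tau,\tau_A^m\}$ if $c(0)<c^*$, and it is $\{\tau_A^m\}$ if $c(0)\ge c^*$.*

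The statement in BBL's Proposition 2 that the support is $\{\tilde\tau,\tau_A^m\}$ must therefore be read as an inclusion, which is what their proof establishes.

### 3.3 The probability and the speed of learning

The series $V_t$ also measures how likely the trap is and how quickly doubt disappears.

**Proposition 3** *Suppose that $\kappa>0$ on $\Theta$, and fix $\underline\alpha\in(0,1/2)$. There is a constant $C$ such that, for every $\alpha_1\in[\underline\alpha,1-\underline\alpha]$ and every sequence $\{\theta_t\}$ in $\Theta$,*

$$e^{-C\Lambda}\le\Pr(\mathcal T)\le e^{-\Lambda/C},\qquad\text{where }\ \Lambda\equiv|\alpha_1-\tilde\alpha(\theta_1)|^{\kappa(\theta_1)}+V_\infty , \tag{2}$$

*and, for every $t$,*

$$C^{-1}e^{-CV_t}\le E[1-\alpha_t]\le Ce^{-V_t/C}. \tag{3}$$

Consider the undisturbed economy with $\kappa_0>0$. BBL bound the probability of learning from below by their efficiency potential $\max\{0,(\alpha_1-\tilde\alpha)/(\alpha_1(1-\tilde\alpha))\}$. This bound is zero to the left of $\tilde\alpha$ and of linear order to the right. By (2), the true order is $|\alpha_1-\tilde\alpha|^{\kappa_0}$ on both sides. In particular, the probability of learning is not monotone in the prior, as their simulations suggested.

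### 3.4 Berkolaiko and Rodkina's equation

Berkolaiko and Rodkina (2006) study $X_{t+1}=(1+\xi_{t+1})X_t+S_t$ with positive multipliers $1+\xi_t$ and positive deterministic $S_t$. For nondegenerate i.i.d. multipliers, their Corollary 1 shows that $E(1+\xi)^k\le1$ and $\sum_tS_t^k<\infty$, for some $k>0$, imply $X_t\to0$ almost surely. Their Conjecture 1 asserts the converse when $E(1+\xi)^k=1$.

Our proof of sufficiency adapts their use of the $k$-th power of the state. Most of our work goes into necessity and the two-sided bounds. We do not address their conjecture for general multipliers. We prove its counterpart for the belief recursion, which has three additional difficulties. Multipliers and disturbances can change sign, so their effects can cancel. The recursion is nonlinear, and errors matter at the exact exponent. Finally, the exponent varies over time and may tend to zero.

### 3.5 A drifting median voter

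Even a monotone and convergent change in the electorate can remove the trap.

**Corollary 2** *Under rule (D), let $\theta_t=\theta_1t^{-p}$ with $\theta_1\in\Theta\setminus\{0\}$ and $p>0$. The truth is learned almost surely if and only if $(1+p)\kappa_0\le1$.*

Since $\kappa_0<1$, this inequality holds for all sufficiently small $p$, however small the total change in median income.

## 4 Experimentation

BBL model experimentation by adding $+\Delta$ or $-\Delta$ to the myopic tax rate according to a fair coin. We let the size depend on the date. Under rule (E), let $\theta_t=\zeta_t\Delta_t$, where $\Delta_t\ge0$ is deterministic and $\pm\Delta_t\in\Theta$. The $\zeta_t$ are independent fair signs, independent of everything else.

**Proposition 4** *Let $\alpha_1\neq\tilde\alpha$.*

*(i) The truth is learned almost surely if and only if $\sum_t\Delta_t^{\kappa_0}=\infty$.*

*(ii) Suppose that $\kappa>0$ on $\Theta$ and $\Delta_t\equiv\Delta>0$. There is a constant $C$, independent of $t$ and $\Delta$, such that*

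$$C^{-1}\exp(-Ct\Delta^{\kappa_0})\le E[1-\alpha_t]\le C\exp(-t\Delta^{\kappa_0}/C).$$

Two consequences deserve mention. First, take $\Delta_t=\Delta/(t\ln^2(t+2))$ with $\Delta>0$ small. Then $\sum_t\Delta_t$ is as small as we please, while $\sum_t\Delta_t^k=\infty$ for every $k<1$. This schedule makes learning certain at every noise level, and it requires no knowledge of $\kappa_0$.

Second, no experiment of constant size is compatible with the trap in the long run, as Proposition 1 already shows. The failures to learn with $\Delta>0$ in BBL's Table 3 can therefore only reflect runs of finite length. Part (ii) identifies the relevant time scale as $\Delta^{-\kappa_0}$.

Their numbers illustrate this scale, though they prove nothing about it. In the first row of that table, the shares of runs without learning are $0.79$, $0.57$, $0.32$ and $0.05$ for $\Delta=0,10^{-5},10^{-4},10^{-3}$. Relative to $\Delta=0$, the logarithm of the share falls by about $0.33$, $0.90$ and $2.8$. A tenfold increase in $\Delta$ thus multiplies the effect by about three, whereas a quadratic law would multiply it by a hundred.

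## 5 Conclusions

In the two-theory economy with normal noise and smooth myopic policy, one series decides whether the information trap survives exogenous disturbances. Its terms are the changes in the disturbance, raised to a power below one. Small disturbances matter mainly because the decision maker's own responses occasionally amplify them.

Our proofs use that the disturbances do not react to observed outcomes. They do not cover experiments chosen by a fully forward-looking decision maker.

## Appendix

Throughout, $C$ denotes a large positive constant that may change from line to line. It may depend on the primitives and on constants fixed earlier, but not on the date or the current belief. In Lemmas 2–4 and in the proof of Proposition 3 it does not depend on the sequence $\{\theta_t\}$. We write $f\asymp g$ if $g/C\le f\le Cg$. The symbols $E_t$ and $\Pr_t$ refer to conditioning on $Z_1,\dots,Z_{t-1}$. Assumption 1 passes to compact subintervals of $\Theta$, so we may restart the process at a later date with a smaller interval.

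**Proof of Lemma 1** Write $\phi$ for the standard normal density. Then $E|a+cZ|^k=c^{-1}\int|z|^k\phi((z-a)/c)\,dz$ is smooth in $(a,c,k)$ for $c>0$ and $k>-1$. Likewise $E\ln|a+cZ|$ is smooth in $(a,c)$.

Let $\psi_c(k)=E|1+cZ|^k$ and $\lambda(c)=E\ln|1+cZ|$. We have $\psi_c''>0$, $\psi_c(0)=1$, $\psi_c'(0)=\lambda(c)$ and $\psi_c(1)>|E(1+cZ)|=1$. Hence $\kappa<1$, $\psi_c(\kappa)=1$, and $\kappa>0$ if and only if $\lambda(c)<0$. In that case $\psi_c'(\kappa)>0$, and the implicit function theorem gives continuous differentiability.

By compactness, $\psi_{c(\theta)}(k)\ge1+k\lambda(c(\theta))+k^2/C$ for $\theta\in\Theta$ and $k\in[0,1]$. So $\kappa(\theta)\le C\max\{0,-\lambda(c(\theta))\}$, which is at most $C|\theta-\theta'|$ if $\lambda(c(\theta'))\ge0$.

It remains to find $c^*$. For $a>0$ we have $\lambda(1/a)=E\ln|a+Z|-\ln a$. Integration by parts gives

$$\frac{d}{da}E\ln|a+Z|=\int_0^\infty\frac{\phi(z-a)-\phi(z+a)}{z}\,dz=e^{-a^2/2}E\frac{\sinh(aZ)}{Z}=e^{-a^2/2}\int_0^ae^{z^2/2}dz .$$

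The derivative of $\lambda(1/a)$ therefore has the sign of $\int_0^ae^{z^2/2}dz-e^{a^2/2}/a$. This expression has derivative $e^{a^2/2}/a^2$ and increases from $-\infty$ to $\infty$. Thus $\lambda(1/a)$ first decreases strictly from $+\infty$ and then increases strictly. Its limit is at most zero, because $\lambda(c)\le\frac12\ln(1+c^2)$. It therefore has exactly one zero, at which it changes sign. ∎

**Proof of Proposition 1** Let $\ell_t=\ln(\alpha_t/(1-\alpha_t))$, let $m(\theta)$ be the log-odds of $\tilde\alpha(\theta)$, and put

$$x_t=\ell_t-m(\theta_t),\quad u_t=s(\tau_t)/\sigma,\quad b_t=m(\theta_{t+1})-m(\theta_t),\quad d_t=|\theta_{t+1}-\theta_t| .$$

Bayes' rule gives $\ell_{t+1}=\ell_t+u_tZ_t+u_t^2/2$, that is,

$$x_{t+1}=x_t+u_tZ_t+\tfrac12u_t^2-b_t . \tag{4}$$

Here $u_t=U(x_t,\theta_t)$ for a function $U$ that is bounded together with its first and second derivatives, with $U(0,\theta)=0$ and $U_x(0,\theta)=c(\theta)$. On the compact range of $T$ we have $|s(\tau)|\asymp|\tau-\tilde\tau|$. Assumption 1 also gives $m'\neq0$. Hence

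$$|u_t|\asymp|\alpha_t-\tilde\alpha(\theta_t)|\asymp\min\{|x_t|,1\},\qquad|u_t-c(\theta_t)x_t|\le Cx_t^2,\qquad|b_t|\asymp d_t. \tag{5}$$

The square-integrable martingale $\sum_{j<t}u_jZ_j$ has predictable quadratic variation $Q_t=\sum_{j<t}u_j^2$. Such a martingale converges almost surely on $\{Q_\infty<\infty\}$ and is almost surely $o(Q_t)$ on $\{Q_\infty=\infty\}$ (Williams, 1991, Sections 12.13–12.14).

In the second case $\ell_t\to\infty$. Then $\mathcal L$ occurs, and $\mathcal T$ does not because $T(1,\theta)<\tilde\tau$ on $\Theta$. In the first case $\ell_t$ has a finite limit and $u_t\to0$. Then $\tau_t\to\tilde\tau$ and $x_t\to0$, so $m(\theta_t)$ converges, and hence so does $\theta_t$. ∎

Up to null sets, we have shown that $\mathcal T=\{x_t\to0\}$ and $\mathcal L=\{x_t\to\infty\}$.

**Proof of Proposition 2** We first prove four lemmas. For Lemmas 2–4, fix a Lipschitz function $k:\Theta\to(0,1)$ with $k\ge\kappa$. Write $\underline k=\min k>0$ and $k_t=k(\theta_t)$, and put

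$$v_t=\min\{|x_t|,1\}^{k_t},\qquad w_t=d_t^{k_t},\qquad M_t=|1+c(\theta_t)Z_t|^{k_t},\qquad\mu_t=EM_t .$$

Then $1\le\mu_t\le C$, $w_t\le C$ and $d_t\le Cw_t$. For a constant $r\in(0,1)$, to be chosen in each argument, let

$$S_n=\inf\{t\ge n:v_t>r\}.$$

By Proposition 1, $x_t\to0$ almost surely on $\{S_n=\infty\}$.

**Lemma 2** *There is a constant $\eta>0$ such that*

$$|E_tv_{t+1}-\mu_tv_t|\le C(v_t^2+w_t), \tag{6}$$

$$E_tv_{t+1}^{3/2}\ge(\mu_t+\eta)v_t^{3/2}-C(v_t^2+w_t), \tag{7}$$

$$E_tv_{t+1}^{1/2}\le(\mu_t-\eta)v_t^{1/2}+C(v_t+w_t^{1/2}). \tag{8}$$

*Proof.* We claim that

$$|v_{t+1}-M_tv_t|\le C(1+Z_t^2)(v_t^2+w_t). \tag{9}$$

This is clear if $|x_t|\ge1$, since then $v_t=1$. Otherwise (4) and (5) give

$$|x_{t+1}-(1+c(\theta_t)Z_t)x_t|\le C(1+|Z_t|)x_t^2+Cd_t .$$

For $k,k'\in[\underline k,1]$, the function $f_k(x)=\min\{|x|,1\}^k$ satisfies

$$|f_k(x)-f_k(x')|\le|x-x'|^k,\qquad|f_k(x)-f_{k'}(x)|\le|k-k'|/\underline k . \tag{10}$$

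It follows that $|v_{t+1}-\min\{M_tv_t,1\}|\le C(1+|Z_t|)v_t^2+Cw_t$. Since $0\le M_tv_t-\min\{M_tv_t,1\}\le M_t^2v_t^2$, we obtain (9).

Strict Jensen inequalities give $EM_t^{1/2}<\mu_t^{1/2}\le\mu_t\le\mu_t^{3/2}<EM_t^{3/2}$. By compactness of $\Theta$, there is $\eta>0$ with $EM_t^{1/2}\le\mu_t-\eta$ and $EM_t^{3/2}\ge\mu_t+\eta$. Now take expectations using (9). For (7) use $|a^{3/2}-b^{3/2}|\le\frac32\max\{a,b\}^{1/2}|a-b|$, and for (8) use $|a^{1/2}-b^{1/2}|\le|a-b|^{1/2}$. □

**Lemma 3** *Suppose that $\kappa>0$ on $\Theta$ and $k=\kappa$.*

*(i) $\Pr(\mathcal T)\ge1-C(v_1+V_\infty)$.*

*(ii) For every $R$ there is a constant $C_R$ such that $\Pr(\mathcal T)\ge e^{-C_R(1+V_\infty)}$ whenever $|x_1|\le R$.*

*Proof.* Now $\mu_t=1$. Let $\varphi(v)=v-\frac12v^{3/2}$, so that $v/2\le\varphi(v)\le v$ on $[0,1]$. If $r$ is small, (6) and (7) give, on $\{v_t\le r\}$,

$$E_t\varphi(v_{t+1})\le\varphi(v_t)-\tfrac\eta2v_t^{3/2}+C(v_t^2+w_t)\le\varphi(v_t)+Cw_t .$$

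Optional stopping yields a constant $C_0\geq1$ such that

$$\Pr\nolimits_n(S_n\le N)\le C_0\Big(v_n+\sum_{t=n}^{N-1}w_t\Big)\qquad(n\le N<\infty). \tag{11}$$

Letting $N\to\infty$ proves (i).

For (ii), assume $V_\infty<\infty$, and enlarge $R$ so that $R\ge1+\max m-\min m$. Put $\gamma=1/(4C_0)$ and $z=\gamma^{1/\underline k}/2$. There is a constant $q>0$ such that

$$\Pr\nolimits_t(|x_{t+1}+b_t|\le z)\ge q\quad\text{whenever }|x_t|\le R. \tag{12}$$

For small $|x_t|$ this follows from Markov's inequality, since $E_t|x_{t+1}+b_t|\le C|x_t|$. For the remaining $x_t$, the variable $x_{t+1}+b_t$ is conditionally normal, with bounded mean and with variance bounded above and away from zero.

The event in (12) implies $|x_{t+1}|\le R$. Choose $\gamma'\in(0,\gamma]$ so that $w_t\le\gamma'$ implies $|b_t|\le z$. When $w_t\le\gamma'$, the event in (12) also implies $v_{t+1}\le\gamma$.

Cut time into consecutive blocks, ending each block at the first date at which its sum of $w_t$ exceeds $\gamma'$. There are at most $V_\infty/\gamma'$ finite blocks, followed by one infinite block. Suppose that a block starts at $n$ with $|x_n|\le R$.

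- If the block is $\{n\}$, then $|x_{n+1}|\le R$ with probability at least $q$.
- If it is $\{n,\dots,N\}$ with $n<N<\infty$, then $v_{n+1}\le\gamma$ with probability at least $q$. Given this, (11) shows that $S_{n+1}>N$, and so $|x_N|\le1$, with probability at least $1/2$. Another use of (12) gives $|x_{N+1}|\le R$.
- If it is infinite, the same first two steps give $S_{n+1}=\infty$, and hence $\mathcal T$, with probability at least $q/2$.

Therefore $\Pr(\mathcal T)\ge(q^2/2)^{1+V_\infty/\gamma'}$. □

The next lemma is the main step. It holds whatever the signs of the disturbances.

**Lemma 4** *There are constants $r\in(0,1)$ and $L_0>0$ such that, for every $n$ and every value of $x_n$:*

*(i) if $\sum_{t=n}^Nw_t\ge L_0$, then $\Pr_n(S_n\le N)\ge1/2$;*

*(ii) $\Pr_n(S_n<\infty)\ge C^{-1}\min\{1,\ v_n+\sum_{t\ge n}w_t\}$.*

*Proof.* Fix $n\le N<\infty$ and write $S=S_n$.

*Step 1: smoothing the disturbances.* Choose a constant $\rho\in(1/2,1)$ so close to one that $\rho^{-1/2}(\mu_t-\eta)\le\mu_t-\eta/2$ for all possible values of $\mu_t$. In the manner of the frequency envelopes of harmonic analysis, define

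$$W_t=\max_{n\le j\le N}\rho^{|t-j|}w_j,\qquad\mathcal R=\{t\in\{n,\dots,N\}:W_t=w_t\}.$$

Then $W_t\le C$, $\rho W_t\le W_{t+1}\le W_t/\rho$, and $w_t\le W_t$ for $n\le t\le N$. By the triangle inequality, any $j$ that attains the maximum defining some $W_t$ belongs to $\mathcal R$. Hence

$$\sum_{t=n}^Nw_t\le\frac2{1-\rho}\sum_{j\in\mathcal R}w_j . \tag{13}$$

*Step 2: a bounded submartingale.* For a constant $K\ge1$, put

$$G_t=v_t+v_t^{3/2}-K\sqrt{W_tv_t},\qquad Y_t=\max\{G_t,0\}+\mathbf 1\{v_t>r\}\in[0,3].$$

Lemma 2 gives, for $n\le t\le N$,

$$E_tG_{t+1}\ge\mu_tG_t+\eta v_t^{3/2}+\tfrac\eta2K\sqrt{W_tv_t}-C_1\big(v_t^2+K\sqrt{W_t}\,v_t+KW_t\big),$$

where $C_1$ does not depend on $K$ or $r$. Fix $r$ and $K$ such that $C_1\sqrt r\le\eta/8$ and $2C_1\le\eta K/8$.

Suppose that $v_t\le r$ and $G_t>0$. Then $K\sqrt{W_t}\le2\sqrt{v_t}$, so $KW_t\le2\sqrt{W_tv_t}$. The first error term is at most $\eta v_t^{3/2}$, and each of the other two is at most $\frac\eta8K\sqrt{W_tv_t}$. Since $\mu_t\ge1$,

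$$E_tY_{t+1}-Y_t\ge\tfrac\eta4K\sqrt{W_tv_t}\ge\tfrac\eta8K^2W_t . \tag{14}$$

If $v_t\le r$ and $G_t\le0$, then $Y_t=0$. In all cases, therefore,

$$D_t\equiv\mathbf 1\{S>t\}(E_tY_{t+1}-Y_t)\ge0\qquad(n\le t\le N).$$

*Step 3: a gain when the gap is not too small.* For each fixed $\gamma\in(0,1/4]$ there is a constant $C_\gamma$ such that, for $n\le t\le N$,

$$D_t\ge W_t/C_\gamma\quad\text{on }\{S>t,\ v_t\ge\gamma W_t\}. \tag{15}$$

By (14) we may assume $Y_t=0$, and we may also assume $W_t>0$. Conditionally, $x_{t+1}$ is normal with standard deviation at least $|x_t|/C$. Whatever its mean, for any $L\ge1$ the event $|x_{t+1}|\ge L|x_t|$ has probability at least $\Pr(|Z|\ge CL)>0$.

On this event, either $|x_{t+1}|\ge1$ and so $Y_{t+1}\ge1$, or else (10) gives

$$v_{t+1}\ge(L^{\underline k}\gamma-C)W_t\ge8K^2W_t\ge4K^2W_{t+1}$$

for a sufficiently large constant $L$. In the latter case $Y_{t+1}\ge v_{t+1}/2\ge W_t$. Since $W_t\le C$, this proves (15).

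*Step 4: a gain at every date in $\mathcal R$.* We claim that

$$D_t+E_tD_{t+1}\ge w_t/C\quad\text{on }\{S>t\},\qquad\text{for }t\in\mathcal R,\ t<N. \tag{16}$$

If $v_t\ge\gamma w_t$, this follows from (15). Suppose instead that $v_t<\gamma w_t$. Then $Y_t=0$ and $|x_t|\le\gamma d_t$. The event $|Z_t|\le1$ has probability above $1/2$, and on it

$$|x_{t+1}|\ge|b_t|-C|x_t|\ge d_t/C$$

for all sufficiently small $\gamma$, with $C$ independent of $\gamma$. Because $|k_{t+1}-k_t||\ln d_t|\le Cd_t|\ln d_t|\le C$, it follows that $v_{t+1}\ge w_t/C\ge W_{t+1}/(2C)$. We fix $\gamma$ so small that this implies $v_{t+1}\ge\gamma W_{t+1}$.

Thus, with conditional probability at least $1/2$, either $v_{t+1}>r$ or (15) applies at date $t+1$. Since $D_t=E_tY_{t+1}\ge\Pr_t(v_{t+1}>r)$, $W_{t+1}\ge w_t/2$ and $w_t\le C$, we obtain (16).

*Step 5: summation.* We have $E_nY_{\min\{S,N+1\}}-Y_n=\sum_{t=n}^NE_nD_t$. Summing (16) counts each $D_t$ at most twice. With (13), this gives

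$$E_nY_{\min\{S,N+1\}}\ge Y_n+C^{-1}\Pr\nolimits_n(S>N)\Big(\frac{1-\rho}2\sum_{t=n}^Nw_t-w_N\Big)^+. \tag{17}$$

The left side is at most $3$ and $w_N\le C$. This proves (i).

For (ii), let $\pi=\Pr_n(S<\infty)$ and $\Sigma=\sum_{t\ge n}w_t$. We may assume $\pi<1/2$. Then $\Sigma\le L_0$ by (i), so $w_N\to0$. The left side of (17) is at most $3\pi+2E_n[v_{N+1}\mathbf 1\{S=\infty\}]$, which tends to $3\pi$ as $N\to\infty$. Moreover $Y_n\ge0$ and

$$Y_n\ge v_n-K\sqrt{W_nv_n}\ge(v_n-K^2\Sigma)/2 .$$

Hence $3\pi\ge\Sigma/C$ and $3\pi\ge(v_n-K^2\Sigma)/2$. Together these give $v_n+\Sigma\le C\pi$. □

Applying Lemma 4(i) to successive blocks shows that

$$\sum_tw_t=\infty\ \Longrightarrow\ v_t>r\text{ infinitely often, almost surely}\ \Longrightarrow\ \Pr(\mathcal T)=0. \tag{18}$$

**Lemma 5** *If $\theta_t\to\theta_\infty$ and $\kappa(\theta_\infty)=0$, then $V_\infty=\infty$ and, outside the trivial case, $\Pr(\mathcal T)=0$.*

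*Proof.* Call $n$ a *record* if $d_n=\max_{t\ge n}d_t>0$. Since $d_t\to0$, there are infinitely many records unless $\theta_t$ is eventually constant. If $\sum_td_t^{1/2}<\infty$, then every sufficiently late record $n$ satisfies, with $\beta=d_n$,

$$d_t\le\beta\quad\text{and}\quad|\theta_t-\theta_\infty|\le\beta^{1/2}\qquad\text{for all }t\ge n, \tag{19}$$

because $\sum_{t\ge n}d_t\le\beta^{1/2}\sum_{t\ge n}d_t^{1/2}$.

*Step 1: the series diverges.* Suppose that $V_\infty<\infty$. Then $\kappa(\theta_t)>0$ for all large $t$, so $\theta_t$ is not eventually constant. By Lemma 1, $\kappa(\theta_t)\le C|\theta_t-\theta_\infty|\to0$, so $\sum_td_t^{1/2}<\infty$. Along the records, (19) gives

$$d_n^{\kappa(\theta_n)}\ge\exp(-Cd_n^{1/2}|\ln d_n|)\to1,$$

which contradicts $V_\infty<\infty$.

*Step 2: a reduction.* Put $c_\infty=c(\theta_\infty)$. Since $\lambda(c_\infty)\ge0$, Jensen's inequality gives $E|1+c_\infty Z|^{1/2}>1$. From some date on, $\theta_t$ lies in a compact interval on which $E|1+c(\theta)Z|^{1/2}\ge1+\eta_0$ for some $\eta_0>0$. From that date on we take $k\equiv1/2$. By (18) we may assume that $\sum_td_t^{1/2}<\infty$.

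*Step 3: nearby paths separate.* Let (19) hold for a late date $n$ and a small $\beta>0$. Consider two solutions $x_t,x_t'$ of (4), driven by the same shocks and started at some date $n'\geq n$ at distance at least $\beta^2$. Let $\delta_t=x_t-x_t'$, and let $S$ be the first date from $n'$ on with $\max\{v_t,v_t'\}>r_0$. Here $r_0\in(0,1/4]$ is a small constant independent of $\beta$. We have

$$\delta_{t+1}=(a_t+\hat c_tZ_t)\delta_t,\qquad\hat c_t=\frac{u_t-u_t'}{\delta_t},\qquad a_t=1+\tfrac12\hat c_t(u_t+u_t').$$

For $t<S$ we have $|x_t|=v_t^2$ and $|x_t'|=v_t'^2$, so the mean value theorem gives

$$|a_t-1|+|\hat c_t-c_\infty|\le C(v_t^2+v_t'^2+\beta^{1/2}).$$

In particular $\hat c_t$ is bounded away from zero, and $\delta_{t+1}\ne0$ almost surely. Smoothness of $E\ln|a+cZ|$ and $\lambda(c_\infty)\ge0$ imply

$$E_t\ln|a_t+\hat c_tZ_t|\ge-C(v_t^2+v_t'^2+\beta^{1/2}).$$

Define $J_t=\ln\min\{|\delta_t|,1\}+v_t+v_t'\le2$. For $t<S$, truncating $|\delta_{t+1}|$ at one lowers its expected logarithm by at most $E_t|\delta_{t+1}|\le C(v_t^2+v_t'^2)$. Using (6) and taking $r_0$ small, we obtain

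$$E_t[J_{t+1}-J_t]\ge\eta_0(v_t+v_t')-C(v_t^2+v_t'^2+\beta^{1/2})\ge-C\beta^{1/2}.$$

Also $|\delta_t|\le2r_0^2\le e^{-2}$, so $J_{t+1}-J_t\ge1$ whenever $|a_t+\hat c_tZ_t|\ge e^2$. This event has conditional probability at least $1/C$.

Put $\nu=\beta^{1/4}$. The inequality $e^y\ge1+y+\frac12(y^+)^2$ gives, for $t<S$ and small $\beta$,

$$E_te^{\nu(J_{t+1}-J_t)}\ge1-C\beta^{3/4}+\beta^{1/2}/C\ge1 .$$

So $e^{\nu J_t}$, stopped at $S$, is a submartingale. It is bounded by $e^{2\nu}$ and starts at no less than $\beta^{2\nu}$. On $\{S=\infty\}$ it tends to zero, because both solutions do by Proposition 1. Consequently, for all sufficiently small $\beta$,

$$\Pr(S<\infty)\ge(\beta/e)^{2\nu}>2/3 . \tag{20}$$

*Step 4: the trap is missed.* Define the deterministic sets

$$\Gamma_t=\{x:\Pr(v_j\le r_0\text{ for all }j\ge t\mid x_t=x)>2/3\}.$$

Two solutions started in $\Gamma_t$ have $S=\infty$ with probability above $1/3$. So if (19) holds with $\beta$ small, (20) shows that $\Gamma_t$ has diameter at most $\beta^2$ for all $t\ge n$. On the other hand, apply Lévy's zero-one law to the events $\{v_j\le r_0\text{ for all }j\ge i\}$, whose union over $i$ contains $\mathcal T$. It shows that, almost surely on $\mathcal T$, we have $x_t\in\Gamma_t$ for all large $t$.

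Suppose first that $\theta_t$ is eventually constant. Then (19) holds for some $n$ and every $\beta>0$, so $\Gamma_t=\{0\}$ for $t\ge n$. By (4), $x_t\ne0$ implies $x_{t+1}\ne0$ almost surely, while $x_t=0$ implies $x_{t+1}=-b_t$. Outside the trivial case, $x_t$ is therefore almost surely nonzero at all large dates, and $\Pr(\mathcal T)=0$.

Otherwise, take a late record $n$ and put $\beta=d_n$. If $t\ge n$ and $|x_t|\ge\beta^{3/2}$, the conditional density of $x_{t+1}$ is at most $C\beta^{-3/2}$, so

$$\Pr\nolimits_t(x_{t+1}\in\Gamma_{t+1})\le C\beta^{1/2}.$$

If $|x_n|<\beta^{3/2}$, then $E_n|x_{n+1}+b_n|\le C\beta^{3/2}$ while $|b_n|\ge\beta/C$. Markov's inequality then gives $\Pr_n(|x_{n+1}|<\beta^{3/2})\le C\beta^{1/2}$. Together these bounds yield

$$\Pr(x_{n+1}\in\Gamma_{n+1},\ x_{n+2}\in\Gamma_{n+2})\le Cd_n^{1/2}.$$

Letting $n\to\infty$ along the records, Fatou's lemma gives $\Pr(\mathcal T)=0$. □

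We can now finish the proof of Proposition 2. There are three cases.

1. If $\theta_t$ does not converge, then $\Pr(\mathcal T)=0$ by Proposition 1. Also $\sum_td_t=\infty$ and $d_t\le Cd_t^{\kappa(\theta_t)}$, so $V_\infty=\infty$.
2. If $\theta_t\to\theta_\infty$ and $\kappa(\theta_\infty)=0$, Lemma 5 applies.
3. If $\theta_t\to\theta_\infty$ and $\kappa(\theta_\infty)>0$, restart the process at a date $n$ from which $\theta_t$ stays in a compact interval where $\kappa>0$, and take $k=\kappa$. If $V_\infty=\infty$, then $\Pr(\mathcal T)=0$ by (18). If $V_\infty<\infty$, Lemma 3(ii) gives $\Pr_n(\mathcal T)>0$ for every value of $x_n$, so $\Pr(\mathcal T)>0$. ∎

**Proof of Corollary 1** Here $V_\infty=0$ if $\kappa_0>0$, and $V_\infty=\infty$ if $\kappa_0=0$. By Propositions 1 and 2 and Lemma 1, it remains only to show that $\Pr(\mathcal L)>0$.

As in BBL, $e^{-\ell_t}$ is a nonnegative martingale. Its limit on $\mathcal T$ is at least $1/C$. Fatou's lemma therefore gives, for any sequence of disturbances,

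$$\Pr\nolimits_t(\mathcal T)\le Ce^{-x_t}. \tag{21}$$

Since $x_1\ne0$, the variable $x_2$ is nondegenerate normal. Hence $\Pr_2(\mathcal T)<1$ with positive probability. ∎

**Proof of Proposition 3** Take $k=\kappa$, and take $r$ and $L_0$ from Lemma 4. By (5), $\Lambda\asymp v_1+V_\infty$. Constants may now depend on $\underline\alpha$.

*Lower bounds.* Lemma 3 gives $\Pr(\mathcal T)\ge\max\{1-C\Lambda,\ e^{-C(1+\Lambda)}\}$. Using the first term for small $\Lambda$ and the second otherwise proves the lower bound in (2).

For (3), replace $\theta_j$ by $\theta_t$ for all $j>t$. This leaves $\alpha_t$ unchanged and makes the full series equal to $V_t$. The process $1-\alpha_j$ is a bounded concave function of the martingale $e^{-\ell_j}$, hence a supermartingale. In the modified economy, therefore,

$$E[1-\alpha_t]\ge E[1-\alpha_\infty]\ge\Pr(\mathcal T)/C\ge C^{-1}e^{-CV_t}.$$

*Upper bound in (3).* The dates $1,\dots,t-1$ contain at least $V_t/C-1$ disjoint consecutive blocks, in each of which the $w_j$ sum to at least $L_0$. By Lemma 4(i) and (5), each block contains a date with $u_j^2\ge1/C$ with conditional probability at least $1/2$. Thus $Ee^{-Q_t/8}\le Ce^{-V_t/C}$.

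We now use the standard Hellinger martingale $\exp(-\ell_t/2+Q_t/8)$. It is a martingale because $E_te^{-u_tZ_t/2-u_t^2/4}=e^{-u_t^2/8}$. Since $1-\alpha_t\le\min\{1,e^{-\ell_t}\}\le e^{-\ell_t/4}$, the Cauchy–Schwarz inequality gives

$$E[1-\alpha_t]\le\big(Ee^{-\ell_t/2+Q_t/8}\big)^{1/2}\big(Ee^{-Q_t/8}\big)^{1/2}\le Ce^{-V_t/C}.$$

Letting $t\to\infty$ and using $\Lambda\le1+V_\infty$, we also obtain

$$\Pr(\mathcal T)\le Ce^{-\Lambda/C}. \tag{22}$$

*Upper bound in (2).* We first show that

$$\Pr\nolimits_t(\mathcal L)\ge1/C\quad\text{whenever }v_t>r. \tag{23}$$

Let $R$ be a large constant. By (21), learning has conditional probability at least $1/2$ from any point $x\ge R$. If $v_t>r$ and $x_t\ge-R$, then $|u_t|\ge1/C$, so $x_{t+1}\ge R$ with probability bounded away from zero. This proves (23) for $x_t\ge-R$.

From any point below $-R$, the next state is normal with mean at most $-R+C_2$ and standard deviation at most $C_2$, where $C_2$ does not depend on $R$. For $a,b\ge0$ we have $\Pr(Z\ge a+b)\le e^{-b^2/2}\Pr(Z\ge a)$. So if $R$ is large, the next state is at most half as likely to lie in $[-1,\infty)$ as in $[-R,\infty)$.

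By Proposition 1, the process enters $[-R,\infty)$ almost surely. Summing over the date of first entry, we see that it enters through $[-R,-1)$ with probability at least $1/2$. There $v=1>r$, and the previous case applies. This proves (23).

Lemma 4(ii) and (23) give $\Pr(\mathcal T)\le1-\min\{1,\Lambda\}/C$. Using this bound for bounded $\Lambda$ and (22) for large $\Lambda$ completes the proof. ∎

**Proof of Corollary 2** If $\kappa_0=0$, then $V_\infty=\infty$ by the last statement of Proposition 2. Otherwise $d_t\asymp t^{-1-p}$ and $|\kappa(\theta_t)-\kappa_0|\ln t\to0$. The terms of $V_\infty$ are then of order $t^{-(1+p)\kappa_0}$. In both cases the claim follows from Proposition 2. ∎

**Proof of Proposition 4** (i) If $\Delta_t\not\to0$, the series diverges. Also $\theta_t$ almost surely has no limit, so Proposition 1 gives learning.

Let $\Delta_t\to0$ and condition on the coins. The trivial case is excluded because $\alpha_1\ne\tilde\alpha$. If $\kappa_0=0$, the series diverges and Proposition 2 gives learning.

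Suppose that $\kappa_0>0$. Put $\bar\Delta_t=\max\{\Delta_t,\Delta_{t+1}\}$ and $I_t=\mathbf 1\{\zeta_{t+1}\ne\zeta_t\}$. The $I_t$ are independent fair Bernoulli variables, and $I_t\bar\Delta_t\le d_t\le2\bar\Delta_t$. For large $t$ we have $\kappa(\theta_t)>0$ and $|\kappa(\theta_t)-\kappa_0|\le C\bar\Delta_t$. Since $y|\ln y|$ is bounded on bounded subsets of $(0,\infty)$,

$$C^{-1}I_t\bar\Delta_t^{\kappa_0}\le d_t^{\kappa(\theta_t)}\le C\bar\Delta_t^{\kappa_0}. \tag{24}$$

If $\sum_t\Delta_t^{\kappa_0}<\infty$, then $V_\infty<\infty$ for every realization of the coins. If this series diverges, then $\sum_tI_t\bar\Delta_t^{\kappa_0}=\infty$ almost surely, because its terms are independent, nonnegative and uniformly bounded, and their means have an infinite sum. Proposition 2 now gives (i).

(ii) Here (24) holds for all $t$, with $C$ independent of $\Delta$. Thus

$$C^{-1}\Delta^{\kappa_0}\sum_{j<t}I_j\le V_t\le Ct\Delta^{\kappa_0}.$$

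Apply (3) conditionally on the coins. The lower bound is immediate. The upper bound follows by averaging, because $Ee^{-aI_j}=(1+e^{-a})/2\le e^{-a/C}$ for $a$ in a bounded subset of $[0,\infty)$. ∎
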